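# Testing for a treatment effect when the predictors of dropout are missed: a cubic detection boundary under proportional dropout hazards

Claude

*Autonomous unpublished manuscript*

**Summary.** Standard tests of a treatment effect on survival are biased when treatment changes the rate of dropout and the analysis misses common predictors of dropout and survival. The bias is of first order in $\eta$, the log hazard ratio of treatment on dropout. The usual remedy is to find the missing variables, and we determine what is possible without finding them. We assume that the dropout hazard is the product of a common baseline, a treatment factor with $|\eta|\le\bar\eta\le1$ for a stated $\bar\eta$, and a time-constant subject factor. That factor may be unmeasured and arbitrarily dependent on the survival time.

In a two-arm trial, the smallest log hazard ratio for survival that a valid test can detect has minimax order
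$$n^{-1/2}+\min\left\{\bar\eta,\ \frac{n^{-1/2}+\bar\eta^{3}}{\rho}\right\}.$$
Here $\rho$, taken below a fixed constant, measures how well one recorded score separates subjects who fail from subjects who drop out. The worst case is over all baseline hazards and over alternatives with enough events. An explicit test attains this order and is valid at every sample size. For fixed $\rho>0$, root-$n$ detection is therefore possible exactly when $\bar\eta=O(n^{-1/6})$, compared with $O(n^{-1/2})$ when $\rho=0$. With $K$ doses acting log-linearly, the cube becomes $\bar\eta^{2K-1}$, which is sharp when $\rho\ge\bar\eta$. For unconfounded observational studies we give a uniformly asymptotically valid test that needs a correct ultra-sparse logistic exposure model, but no sparsity in the survival or dropout model.

## 1. Introduction

A Cox analysis of a right-censored endpoint must adjust for two groups of covariates: those that confound the exposure and those that make censoring non-informative. Van Lancker, Dukes and Vansteelandt (2021) stressed that these groups can differ, so that selecting predictors of survival alone can invalidate a test even in a randomized trial. Extending the double selection method of Belloni, Chernozhukov and Hansen (2014), they added selection steps for exposure and for censoring, the latter based on a second Cox model. Their guarantee requires ultra-sparsity, and censoring that is non-informative given the recorded covariates.

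This leaves open how much of the censoring bias can be removed when the relevant variables are too numerous to select or were never recorded. In this article we keep the proportional hazards form of their censoring model, allow any of its covariates to be missed, and find the optimal detection rate. For a trial with 1:1 allocation, the main statistic is obtained as follows:

1. On separate data, construct any baseline score $Z\in[0,1]$ that aims to distinguish subjects who fail from subjects who drop out.
2. Whenever a subject $i$ drops out, sum $(Z_i-Z_j)(2A_j-1)$ over the subjects $j$ still at risk, where $A_j\in\{0,1\}$ is the treatment.
3. Add these sums and normalize. Compare the result with its sampling error plus an allowance of order $\bar\eta^3$.

Mistakes in Step 1 affect only power. Power comes from a difference between the predictors of survival and those of censoring, the same difference that makes variable selection difficult. We prove that the order $\bar\eta^3$ cannot be improved: some ordinary Cox alternatives of that size have exactly the same observed distribution as a law with no treatment effect.

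Several lines of work are related. The log-rank test tolerates omitted covariates under restrictions on censoring, for example when treatment does not affect it (Kong and Slud, 1997; DiRienzo and Lagakos, 2001). Inverse weighting (Robins and Finkelstein, 2000) and high-dimensional Cox inference (Fang, Ning and Liu, 2017; Fan et al., 2026) require the variables that explain censoring to be recorded. Otherwise the survival distribution is not identified (Tsiatis, 1975). One can then use bounds (Peterson, 1976; Willems, Beyhum and Van Keilegom, 2025), specify the dependence between survival and censoring (Scharfstein and Robins, 2002), or restrict their copula (Deresa and Van Keilegom, 2024; Tedesco, 2026). The trimming bounds of Lee (2009) leave the dependence free, but their width is of first order in the differential attrition.

The closest idea comes from the identification of competing risks (Heckman and Honoré, 1989; Abbring and van den Berg, 2003). In particular, Lee (2006) and Lee and Lewbel (2013) identify effects under unrestricted dependence by differentiating with respect to continuous regressors; see also Shih, Lo and Wilke (2026). Our identity (2) is of this kind. A derivative with respect to a binary treatment is not observable. To our knowledge, the finite-arm test and the matching lower bound are new.

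Our assumptions and those of Van Lancker et al. (2021) are not nested, since we rely on the form of the dropout model and on a known or correctly modelled exposure distribution. We also restrict attention to testing, because the size of the hazard ratio is not identified in our model.

Section 2 states the model and the difficulty. Section 3 develops tests for trials and for observational studies. Section 4 gives the detection boundary, and Section 5 discusses its limits. Proofs are in Appendix A.

## 2. Motivation

Let $T$ be the survival time, $C$ the dropout time, $\tau<\infty$ the end of follow-up and $L$ the recorded baseline covariates. The exposure $A$ takes $K\ge2$ values $0=a_1<\dots<a_K=1$, with probabilities $\pi_k(L)\ge\pi_0>0$. We observe $n\ge2$ independent copies of $O=(U,\delta,\delta^C,A,L)$, where
$$U=\min(T,C,\tau),\qquad \delta=I\{T\le\min(C,\tau)\},\qquad \delta^C=I\{C<\min(T,\tau)\}.$$

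**Assumption 1.** There is a possibly unobserved $V$, independent of $A$ given $L$, such that $T$ and $C$ are independent given $(A,L,V)$ and, for $t\le\tau$,
$$P(T>t\mid A,L,V)=\exp\{-e^{\alpha A}H(t)\},\qquad P(C>t\mid A,L,V)=\exp\{-e^{\eta A}W\Lambda(t)\}.\tag{1}$$
Here $H(t)=H(t;L,V)\in[0,\infty]$ is nondecreasing and right-continuous in $t$, and $W=W(L,V)\in[0,\infty)$. The baseline $\Lambda(t)=\int_0^t\lambda(s)\,ds$ is deterministic and finite. All three are otherwise arbitrary.

We test $\alpha=0$, given a bound $|\eta|\le\bar\eta$. Under the null, the joint law of $(T,W,L)$ is unrestricted: take $V=(T,W)$ and let $H$ jump from $0$ to $\infty$ at $T$. Dropout may thus depend directly on the future survival time. The two Cox models of Van Lancker et al. (2021) are the special case $H(t)=\Lambda_T(t)e^{\beta'L}$ and $W=e^{\eta_2'L}$.

To see the difficulty, take a two-arm trial with $\alpha=0$, irrelevant $L$, standard exponential $V$, $H(t)=Vt$, $W=V$ and $\Lambda(t)=t$. The observed event hazard in arm $a$ is $(1+t+e^{\eta a}t)^{-1}$. The observed log hazard ratio is therefore $-\eta t/(1+2t)+O(\eta^2)$, and the standardized log-rank statistic has a drift of order $\sqrt n\,\eta$. No selection among the components of $L$ removes it.

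## 3. Proposal for Testing

### 3.1 Known Assignment Probabilities

Define
$$\Omega=\sum_k\prod_{l\ne k}(a_k-a_l)^{-2},\qquad w_k=\frac1\Omega\prod_{l\ne k}(a_k-a_l)^{-2},\qquad u_k=2w_k\sum_{l\ne k}\frac1{a_k-a_l},$$
and put
$$B(x)=\Omega^{-1}(2x/3)^{2K-1}.$$
For two arms, $w=(1/2,1/2)$, $u=(-1,1)$ and $B(x)=4x^3/27$.

A subject with $A=a_k$ receives the weights $\omega=w_k/\pi_k(L)$ and $\psi=u_k/\pi_k(L)$. Let $Z=z(L)\in[0,1]$, where $z$ is fixed or learned from independent data. Our main statistic is
$$\hat\theta=\frac1{n(n-1)}\sum_{i\ne j}h_{ij},\qquad h_{ij}=\delta_i^C\,\omega_i\,I(U_j>U_i)\,(Z_i-Z_j)\,\psi_j .$$
In case the score is uninformative, we supplement it with a comparison of mean follow-up:
$$\hat\theta_0=\frac1n\sum_i\left\{\frac{I(A_i=0)}{\pi_1(L_i)}-\frac{I(A_i=1)}{\pi_K(L_i)}\right\}\frac{U_i}\tau .$$

#### 3.1.1 Intuition for the Cancellation of Censoring Bias

For a subject with given $(L,V)$, write
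$$S(t,a)=\exp\{-e^{\alpha a}H(t)-e^{\eta a}W\Lambda(t)\},\qquad m=e^{\alpha a}HS,\qquad r=e^{\eta a}WS,$$
with $m=0$ when $H=\infty$. Then $S$ is the probability of being at risk, and $\lambda r$ is the density of an observed dropout. Both $m$ and $\Lambda r$ lie in $[0,1/e]$, and
$$\partial_aS=-\alpha m-\eta\Lambda r.\tag{2}$$

Van Lancker et al. (2021, Remark 1) noted that conditioning on the risk set makes the exposure dependent on the predictors of censoring. Identity (2) quantifies this collider effect. Under the null, a small increase in exposure removes subjects from the risk set in proportion to their current dropout density. Those removed therefore have the same distribution of $Z$ as those seen to drop out, whatever $V$ is. Centering $Z$ at the dropouts cancels the bias.

With finitely many arms, the derivative in (2) must be replaced by a contrast. The weights $(w_k,u_k)$ do this with an error of order $2K-1$. For two arms they give the trapezoidal rule.

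Write $\bar m=\sum_kw_km(t,a_k)$ and $\bar r=\sum_kw_kr(t,a_k)$. With subscripts denoting independent subjects, define
$$D=E\left\{(Z_2-Z_1)\int_0^\tau\lambda\,\bar r_1\bar m_2\,dt\right\},\qquad M=\frac1\tau E\int_0^\tau\!\!\int_0^1m(t,a)\,da\,dt .$$

The quantity $M$ measures the amount of observed failure on which treatment can act. The quantity $D$ measures the separation achieved by the score. In the two Cox models of Section 2, at $\alpha=\eta=0$,
$$D=\frac12E\left[(Z_2-Z_1)\left\{e^{(\beta-\eta_2)'L_2}-e^{(\beta-\eta_2)'L_1}\right\}W_1W_2\int_0^\tau\Lambda_T\lambda S_1S_2\,dt\right].$$
This is positive if $\int\Lambda_T\lambda\,dt>0$ and $Z$ is a strictly increasing function of a non-degenerate $(\beta-\eta_2)'L$. By continuity it remains positive for small $\alpha$ and $\eta$. A natural score is thus the difference between the Lasso predictors of survival and of censoring, mapped monotonically to $[0,1]$.

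#### 3.1.2 Finite-Sample Properties

Fix a level $\varepsilon\in(0,1/2)$, and let
$$\sigma^2=2\max\left\{\pi_0^{-1},\ \pi_0^{-2}\sum_kw_k^2\sum_ku_k^2\right\},\qquad t_n=\sigma\sqrt{2/(n\varepsilon)}.$$
We reject when
$$|\hat\theta|>B(\bar\eta)+t_n\qquad\text{or}\qquad|\hat\theta_0|>\bar\eta/e+t_n.\tag{3}$$

**Theorem 1 (Validity without adjustment for censoring).** *Suppose that Assumption 1 holds with $|\eta|\le\bar\eta$ and that the $\pi_k(L)\ge\pi_0$ are known. Put $\zeta=\max(|\alpha|,\bar\eta)$. Then*
$$|E\hat\theta-\alpha D|\le B(\zeta),\qquad |E\hat\theta_0-\alpha M|\le\bar\eta/e .$$
*For every $n\ge2$ and every score $z$, test (3) has level at most $\varepsilon$. Its power is at least $1-\varepsilon/2$ if*
$$|\alpha D|>B(\bar\eta)+B(\zeta)+2t_n\qquad\text{or}\qquad|\alpha|M>2\bar\eta/e+2t_n.\tag{4}$$

**Remark 1 (Size of the allowance).** For two arms under the null, the trapezoidal error is at most $\sup_a|\partial_a^3S|/12$. Moreover,
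$$|\partial_a^3S|\le|\eta|^3\sup_{y>0}y|y^2-3y+1|e^{-y}\le0.43|\eta|^3.$$
Hence $B(\bar\eta)$ in (3) may be replaced by $\bar\eta^3/27$. For a dropout hazard ratio of $1.5$, this is about $0.0025$.

**Remark 2 (Staggered entry).** The statistics use follow-up only through $U$ and $\delta^C$. Under the null, an administrative censoring time fixed at baseline can be included in $V$ and absorbed into $T$. The level is then preserved.

### 3.2 Estimated Assignment Probabilities

Now let $A$ be binary with $P(A=1\mid L)=\operatorname{expit}(\gamma'L)$, where $L\in[-1,1]^p$ and $|\gamma'L|\le C_0$ for a known constant $C_0$. Suppose that we have three folds of $n$ subjects. Write $\hat\theta_f(g)$ for $\hat\theta$ computed on fold $f$ with exposure coefficient $g$. Put $\lambda_n=\sqrt{\log(p\vee n)/n}$ and $C_1=2e^{2C_0+2}$.

1. On fold 1, obtain a Lasso estimate $\hat\gamma$ and any score $z$.
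2. On fold 2, compute the gradient $\hat G=\nabla\hat\theta_2(\hat\gamma)$.
3. On fold 3, minimize $\sum_i\mu_i^2$ subject to $\max_i|\mu_i|\le C_1$ and $\|n^{-1}\sum_i\mu_iL_i-\hat G\|_\infty\le8C_1\lambda_n$. Set $\mu=0$ if this is infeasible.
4. With $\hat\pi_i=\operatorname{expit}(\hat\gamma'L_i)$ and $\tilde\mu_i=\mu_i/\{\hat\pi_i(1-\hat\pi_i)\}$, compute on fold 3
$$\check\theta=\hat\theta_3(\hat\gamma)+\frac1n\sum_i\tilde\mu_i(A_i-\hat\pi_i).$$

Steps 2–4 adapt the debiased inverse weighting of Wang and Shah (2024) to our U-statistic; see also Liu, Wang and Wang (2023). With $\hat h_{ij}$ denoting the kernel at $\hat\gamma$, let
$$\hat\phi_i=\frac1{n-1}\sum_{j\ne i}(\hat h_{ij}+\hat h_{ji})-2\hat\theta_3(\hat\gamma),\qquad \hat\sigma^2=\frac1n\sum_i\{\hat\phi_i+\tilde\mu_i(A_i-\hat\pi_i)\}^2 .$$
Fix any $\sigma_0>0$, and let $q_\varepsilon$ be the $1-\varepsilon/2$ standard normal quantile. We reject when
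$$|\check\theta|>B(\bar\eta)+q_\varepsilon\max(\hat\sigma,\sigma_0)/\sqrt n.\tag{5}$$

**Theorem 2 (Validity with only a sparse exposure model).** *Consider any sequence of laws satisfying the logistic model above and Assumption 1 with $|\eta|\le\bar\eta$. Everything except $C_0$, $\sigma_0$ and $\varepsilon$ may vary with $n$. Suppose that*
$$\sqrt{\log(p\vee n)}\,\|\hat\gamma-\gamma\|_1=o_P(1),\qquad \sqrt n\,E[\{(\hat\gamma-\gamma)'L\}^2\mid\hat\gamma]=o_P(1).\tag{6}$$
*If $\alpha=0$, the rejection probability of (5) has limit superior at most $\varepsilon$. It tends to one if $\sqrt n\{|\alpha D|-B(\bar\eta)-B(\zeta)\}\to\infty$ in probability, where $\zeta=\max(|\alpha|,\bar\eta)$.*

Suppose that $\gamma$ has $s_\gamma$ nonzero entries, $s_\gamma\log(p\vee n)=o(\sqrt n)$, and the eigenvalues of $E(LL')$ are bounded away from zero. The logistic Lasso with penalty a large multiple of $\lambda_n$ then has $\ell_1$ error $O_P(s_\gamma\lambda_n)$ and squared prediction error $O_P(s_\gamma\lambda_n^2)$ (van de Geer, 2008). These rates imply (6). Since Theorem 2 holds along every sequence, its level statement is uniform over such models, with no restriction on $H$ or $W$.

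## 4. The Detection Boundary

Return to the setting of Section 3.1. Fix the assignment probabilities and a score $z$ that takes both values $0$ and $1$. The law of $L$ is unrestricted. Among the observed laws generated by Assumption 1 with $|\eta|\le\bar\eta$, define
$$\mathcal P_0=\{\alpha=0\},\qquad\mathcal P_1(x)=\{|\alpha|\ge x,\ |D|\ge\rho,\ M\ge M_0\}.$$
The detection boundary $\alpha_n^*$ is the infimum of those $x$ for which some test has level at most $\varepsilon$ on $\mathcal P_0$ and power at least $1-\varepsilon$ on $\mathcal P_1(x)$. Put
$$R_n=n^{-1/2}+\min\left\{\bar\eta,\ \frac{n^{-1/2}+\bar\eta^{2K-1}}\rho\right\},$$
where division by zero gives $\infty$.

**Theorem 3 (Minimax detection boundary).** *There is an absolute constant $\rho_0>0$ such that the following holds for every sufficiently small fixed $M_0>0$. There are $c_1,c_2>0$, depending only on the doses, $\pi_0$, $\varepsilon$ and $M_0$, such that for all $n\ge2$, $0\le\bar\eta\le1$ and $0\le\rho\le\rho_0$:*

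*(a) $\alpha_n^*\le c_2R_n$, and test (3) attains this bound.*

*(b) $\alpha_n^*\ge c_1R_n$ if $K=2$, or if $K\ge3$ and $\rho\ge\bar\eta$.*

The alternatives used in (b) have one binary covariate, no latent variable and non-informative censoring. Both Cox models are correct for them.

**Corollary 1 (When root-$n$ detection is possible).** *In the setting of Theorem 3, fix $\rho\in(0,\rho_0]$. Then $\alpha_n^*\asymp n^{-1/2}+\bar\eta^{2K-1}$, so that*
$$\alpha_n^*=O(n^{-1/2})\quad\text{if and only if}\quad\bar\eta=O(n^{-1/(4K-2)}).$$
*For $K=2$ and $\rho=0$, the boundary is instead $\alpha_n^*\asymp n^{-1/2}+\bar\eta$.*

The corollary is immediate, except when $K\ge3$ and $\bar\eta>\rho$. That case follows from the case $\bar\eta=\rho$, because $\alpha_n^*$ is nondecreasing in $\bar\eta$.

**Remark 3 (Recording the missing variables is not enough).** The lower bound persists if every law must have non-informative censoring given the recorded covariates, provided that $H$ and $W$ may depend arbitrarily on one additional uniform covariate. This follows by the device of Robins and Ritov (1997). Cut the range of that covariate into $N$ equal cells. For each cell and each value of $L$, draw one value of $(T,W)$ from the least favourable null. Every realization is a null law without latent variables. Their mixture reproduces the original sample distribution unless two subjects share a cell, which has probability at most $n^2/N$.

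## 5. Discussion

Under proportional dropout hazards, a test of no treatment effect need not adjust for the variables that explain censoring. One score that separates failure from dropout reduces the unavoidable ambiguity in a two-arm trial from order $\bar\eta$ to order $\bar\eta^3$. Each further dose gains two more powers.

The main cost is the dropout model. The cancellation uses a common $\eta$, a common baseline and a time-constant $W$, and departures from these can restore first-order bias. The bound $\bar\eta$ is also an assumption, since it concerns the effect conditional on $V$. Mixing over a positive stable frailty can double either coefficient in (1) without changing the observed law (Hougaard, 1986). It is therefore sensible to report the largest $\bar\eta$ at which the test rejects.

Our results concern rates. The threshold in (3) is conservative, and one should expect less power than from the log-rank test when censoring really is non-informative. We have not studied this loss by simulation.

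The lower bound is a worst case over baseline hazards and frailty laws. It uses a heavy-tailed $W$ and an initial period without events, so restrictions near time zero may allow better rates. For $K\ge3$ and $\rho<\bar\eta$, we have not determined the boundary uniformly in $\rho$.

## Appendix A. Proofs

We use standard facts about divided differences (de Boor, 2005). A divided difference of order $j$ is an average of $q^{(j)}/j!$ over the convex hull of its nodes. It is continuous in the nodes, including when they coincide. The divided differences on the initial segments of a list of nodes determine the Hermite data at those nodes.

### A.1 Proof of Theorem 1

Replace $q$ by its Hermite interpolant and sum the residues of $q(a)/\prod_l(a-a_l)^2$. This gives
$$\sum_kw_kq'(a_k)-\sum_ku_kq(a_k)=\Omega^{-1}q[a_1,a_1,\dots,a_K,a_K].\tag{7}$$

The function $S(t,\cdot)$ is entire. On the strip $|\operatorname{Im}a|\le3/(2\zeta)$, both $e^{\alpha a}$ and $e^{\eta a}$ have nonnegative real part, so $|S|\le1$ there. Cauchy's inequality gives $|\partial_a^jS|/j!\le(2\zeta/3)^j$ on the real line. By (2) and (7),
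$$\sum_ku_kS(t,a_k)=-\alpha\bar m-\eta\Lambda\bar r+\mathcal R(t),\qquad|\mathcal R(t)|\le B(\zeta).$$

Let $X_i=(L_i,V_i)$. Since $P(A_i=a_k\mid X_i)=\pi_k(L_i)$,
$$E(h_{ij}\mid X_i,X_j)=(Z_i-Z_j)\int_0^\tau\lambda\bar r_i\,(-\alpha\bar m_j-\eta\Lambda\bar r_j+\mathcal R_j)\,dt .$$
All terms are bounded, because $\int\lambda\bar r_i\,dt\le1$. The term containing $\eta\Lambda\bar r_i\bar r_j$ changes sign when $i$ and $j$ are exchanged. Therefore
$$\left|E\left(\frac{h_{ij}+h_{ji}}2\,\Big|\,X_i,X_j\right)-\frac\alpha2(Z_j-Z_i)\int_0^\tau\lambda(\bar r_i\bar m_j-\bar r_j\bar m_i)\,dt\right|\le B(\zeta).\tag{8}$$
Taking expectations gives the first bias bound.

Next,
$$E\hat\theta_0=\frac1\tau E\int_0^\tau\{S(t,0)-S(t,1)\}\,dt .$$
Integrating (2) over $a\in[0,1]$ and using $\Lambda r\le1/e$ gives the second bias bound.

The variance bound for U-statistics (Hoeffding, 1948) gives
$$\operatorname{var}\hat\theta\le\frac2nEh_{12}^2\le\frac2nE\omega^2\,E\psi^2\le\frac{\sigma^2}n .$$
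Also, $\operatorname{var}\hat\theta_0\le2/(n\pi_0)\le\sigma^2/n$. By Chebyshev's inequality, each statistic is within $t_n$ of its mean with probability at least $1-\varepsilon/2$. The level and power statements follow. ∎

### A.2 Proof of Theorem 2

Condition on fold 1 and work on the event $\|\hat\gamma-\gamma\|_1\le1$, whose probability tends to one. At index value $x$, the weights are
$$\omega=\tfrac12\{1+e^{-(2A-1)x}\},\qquad\psi=2(2A-1)\omega.$$
These and their first two derivatives are bounded for $|x|\le C_0+1$.

*Feasibility.* Differentiating the kernel gives $\nabla h_{ij}=\kappa_{ij}L_i+\kappa_{ij}^*L_j$ at $\hat\gamma$, with scalar coefficients bounded by $C_1/2$. Its mean is thus $G=E\{\mu^*(L)L\}$ for a function $\mu^*$ with $|\mu^*|\le C_1$.

Apply Hoeffding's (1963) inequalities for means and U-statistics, with a union bound over coordinates. With probability tending to one, each of
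$$\hat G,\qquad\nabla\hat\theta_3(\hat\gamma),\qquad n^{-1}\sum_i\mu^*(L_i)L_i$$
is within $4C_1\lambda_n$ of $G$ in the maximum norm. Step 3 is then feasible, and
$$\Big\|n^{-1}\sum_i\mu_iL_i-\nabla\hat\theta_3(\hat\gamma)\Big\|_\infty\le16C_1\lambda_n .$$

*Expansion.* In this proof write $\pi_i=\operatorname{expit}(\gamma'L_i)$. Expanding $\hat\theta_3(\gamma)$ and $\pi_i$ around $\hat\gamma$ gives
$$\begin{aligned}\check\theta={}&\hat\theta_3(\gamma)+\frac1n\sum_i\tilde\mu_i(A_i-\pi_i)\\&+\Big\{\nabla\hat\theta_3(\hat\gamma)-\frac1n\sum_i\mu_iL_i\Big\}'(\hat\gamma-\gamma)+O\Big[\frac1n\sum_i\{(\hat\gamma-\gamma)'L_i\}^2\Big].\end{aligned}$$
The last two terms are $o_P(n^{-1/2})$ by (6).

Let $\theta=Eh_{12}$ and $\phi_i=E(h_{ij}+h_{ji}\mid O_i)-2\theta$, both evaluated at $\gamma$. Hoeffding's decomposition shows that $\hat\theta_3(\gamma)-\theta-n^{-1}\sum_i\phi_i$ has second moment $O(n^{-2})$.

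Let $\mathcal G$ be generated by folds 1 and 2 and the covariates of fold 3. Put $\theta_n=E\{\hat\theta_3(\gamma)\mid\mathcal G\}$. Then
$$\sqrt n(\check\theta-\theta_n)=n^{-1/2}\sum_i\xi_i+o_P(1),\qquad\xi_i=\phi_i-E(\phi_i\mid L_i)+\tilde\mu_i(A_i-\pi_i).$$
The $\tilde\mu_i$ are $\mathcal G$-measurable. Given $\mathcal G$, the $\xi_i$ are therefore independent, centred and uniformly bounded.

Write $\sigma_n^2=n^{-1}\sum_iE(\xi_i^2\mid\mathcal G)$. By Lindeberg's replacement argument, the conditional law of $n^{-1/2}\sum_i\xi_i$ is within $o(1)$ of $N(0,\sigma_n^2)$ in Lévy distance. This bound is uniform and requires no lower bound on $\sigma_n$.

*Variance estimation.* Replacing $\hat\gamma$ by $\gamma$ changes each $\hat\phi_i$ and $\hat\pi_i$ by $O(\|\hat\gamma-\gamma\|_1)$. After this replacement, $E(\hat\phi_i-\phi_i)^2=O(n^{-1})$. Conditional Chebyshev's inequality now yields
$$\hat\sigma^2=\sigma_n^2+\frac1n\sum_i\{E(\phi_i\mid L_i)\}^2+o_P(1)\ge\sigma_n^2-o_P(1).$$

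*Conclusion.* Under the null, (8) gives $|\theta_n|\le B(\bar\eta)$. Rejection then implies
$$\Big|n^{-1/2}\sum_i\xi_i\Big|>q_\varepsilon\max(\sigma_n,\sigma_0)-o_P(1),$$
which has probability at most $\varepsilon+o(1)$.

For general $\alpha$, we have $\check\theta=\theta+O_P(n^{-1/2})$, $\hat\sigma=O_P(1)$ and $|\theta|\ge|\alpha D|-B(\zeta)$. This proves the power statement. ∎

### A.3 Proof of Theorem 3(a)

Choose $C_2$ so that $|\alpha|>C_2(\bar\eta+n^{-1/2})$ and $M\ge M_0$ imply the second condition in (4). It remains to treat
$$c_2R_n\le|\alpha|\le C_2(\bar\eta+n^{-1/2}).$$
If $c_2>C_2$, the minimum in $R_n$ must then be its second entry. Hence
$$|\alpha D|\ge c_2(n^{-1/2}+\bar\eta^{2K-1}).$$
Since $\zeta\le(C_2+1)(\bar\eta+n^{-1/2})$, we also have
$$B(\bar\eta)+B(\zeta)+2t_n\le C_3(n^{-1/2}+\bar\eta^{2K-1}),$$
with $C_3$ independent of $c_2$. Taking $c_2>\max(C_2,C_3)$ gives the first condition in (4). ∎

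### A.4 Constructing Null Laws

Rescale time so that $\tau=2$, and let $H_0(t)=(t-1)_+$. Fix $0<\eta\le1/2$ and put $x_k=\eta a_k$.

Consider Hermite data $d=(d_k,d_k^*)_{k\le K}$, meaning prescribed values $d_k$ and derivatives $d_k^*$ at the points $x_k$. Let $[d]\in\mathbb R^{2K}$ list their divided differences on the initial segments of $(x_1,x_1,\dots,x_K,x_K)$. For data that are continuously differentiable in $t\in[1,2]$, define
$$\|d\|=\sup_t\left\{\|[d(t)]\|_\infty+\|\partial_t[d(t)]\|_\infty\right\}.$$

The next lemma starts from Hougaard's (1986) representation of a Cox model as a stable frailty mixture. It then perturbs the dependence between the frailty and the survival time.

**Lemma 1.** *There is $c_0>0$, depending only on $K$, with the following property. Let $b\in[1,2]$. Let $\ell(t)=t$ on $[0,1]$, and let $\ell$ be continuously differentiable on $[1,2]$ with $1/2\le\ell'\le2$. Put*
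$$\Phi(t,x)=\exp\{-bH_0(t)-\ell(t)e^x\}.$$
*Given functions $S_k,g_k$ on $[1,2]$, form the data*
$$d_k=S_k-\Phi(t,x_k),\qquad d_k^*=-\frac{\ell}{\ell'}\,g_k-\partial_x\Phi(t,x_k).$$
*Suppose that these are continuously differentiable, vanish at $t=1$ and satisfy $\|d\|\le c_0$.*

*Then there is a law of $V=(T,W)$ for which model (1), with $\alpha=0$, dropout coefficient $2\eta$ and $\Lambda=\ell^2$, has the following distribution in arm $k$. On $[0,1]$ there are no events, and the dropout hazard is $e^{x_k}$. On $[1,2]$ the at-risk probability is $S_k$ and the dropout density is $g_k$.*

*Proof.* The density $f(y)=(4\pi y^3)^{-1/2}e^{-1/(4y)}$ on $(0,\infty)$ has Laplace transform $e^{-\sqrt s}$. Thus $f_t^0=e^{-bH_0(t)}f$ satisfies
$$\int\exp\{-\ell(t)^2e^{2x}y\}f_t^0(y)\,dy=\Phi(t,x).$$

For nodes $\xi_0,\dots,\xi_{2K-1}\in[0,1/2]$ and a value $\ell\in[1,3]$, let $J_j(y)$ be the divided difference of $x\mapsto\exp(-\ell^2e^{2x}y)$ on $\xi_0,\dots,\xi_j$. We claim that the $J_j$ are linearly independent on $[1,2]$, even when nodes coincide.

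A linear combination that vanishes on $[1,2]$ vanishes for all $y$, by analyticity. Differentiating at $y=0$ shows that the corresponding combination of divided differences annihilates every polynomial in $e^{2x}$. Such polynomials match any Hermite data at the nodes, so the combination also annihilates $1,x,\dots,x^{2K-1}$. Applying it to these monomials in turn shows that all its coefficients are zero.

The Gram matrix $\Gamma=\int_1^2JJ'\,dy$ is therefore invertible on a compact set of nodes and values of $\ell$. By continuity, $J$, $\Gamma^{-1}$ and their $\ell$-derivatives are bounded by constants depending only on $K$. In particular, these bounds do not deteriorate as $\eta\to0$.

Now use the nodes $(x_1,x_1,\dots,x_K,x_K)$ and the value $\ell=\ell(t)$. Define $\nu_t=0$ for $t\le1$, and
$$\nu_t(y)=J(y)'\,\Gamma^{-1}[d(t)]\,I(1\le y\le2)\qquad(1\le t\le2).$$
The function $x\mapsto\int\exp(-\ell^2e^{2x}y)\nu_t(y)\,dy$ has divided differences $[d(t)]$, and hence Hermite data $d(t)$. Moreover, $|\nu_t|+|\partial_t\nu_t|\le C_K\|d\|$.

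For $(t,y)\in[1,2]^2$, both $f_t^0(y)$ and $-\partial_tf_t^0(y)$ are at least $e^{-2}\min_{[1,2]}f>0$. For small $c_0$, the function $f_t=f_t^0+\nu_t$ is therefore nonnegative, continuous and nonincreasing in $t$, with $f_0=f$. Consequently,
$$P(T>t,\ W\in dy)=f_t(y)\,dy\qquad(0\le t\le2)$$
defines a probability law, once the mass remaining at time $2$ is placed at $T=3$.

Let $\Psi(t,x)=\int\exp(-\ell^2e^{2x}y)f_t(y)\,dy$. In arm $k$, the at-risk probability is $\Psi(t,x_k)$. The dropout density is
$$2\ell\ell'e^{2x_k}\int y\exp(-\ell^2e^{2x_k}y)f_t(y)\,dy=-\frac{\ell'}\ell\,\partial_x\Psi(t,x_k).$$
On $[1,2]$ these equal $S_k$ and $g_k$ by construction. On $[0,1]$ we have $\Psi=\exp(-te^x)$, as required. ∎

### A.5 Proof of Theorem 3(b)

**The alternatives.** Let $L$ take two equally likely values, with scores $Z=0$ and $Z=1$. Put $\eta=\bar\eta/2$. For $0\le\alpha\le1/5$ and $0\le\kappa\le1$, let $Q_\alpha$ be model (1) with
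$$\Lambda(t)=t,\qquad W=1,\qquad H=bH_0,\qquad b=1+\kappa Z .$$
Then $S\ge e^{-6}$, so $M\ge e^{-6}/4$. We take $M_0\le e^{-6}/4$.

Regard $\bar m$ and $\bar r$ as functions of $b$. For $t>1$, the derivative $\partial_b\log(\bar m/\bar r)$ equals $1/b$ minus $H_0$ times a difference of two averages of the $e^{\alpha a_k}$. It is therefore at least $1/2-(e^{1/5}-1)>1/4$. It follows that
$$D=\frac14\int_1^2\{\bar r(1)\bar m(1+\kappa)-\bar r(1+\kappa)\bar m(1)\}\,dt\ \ge\ \frac{\kappa}{16}\int_1^2\bar r(1+\kappa)\bar m(1)\,dt\ \ge\ \rho_0\kappa,$$
where $\rho_0=e^{-12}/32$. Choose $\kappa=\rho/\rho_0$. Then $Q_\alpha\in\mathcal P_1(\alpha)$.

Suppose that some null law has $\chi^2$ divergence at most $c/n$ from $Q_\alpha$. The total variation distance between the two sample distributions is then at most $(e^c-1)^{1/2}/2$. For small $c$ this is less than $1-2\varepsilon$, and so $\alpha_n^*\ge\alpha$. We obtain three such values of $\alpha$. Below, $c$ denotes a sufficiently small positive constant.

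**Step 1: sampling error.** The density ratio of $Q_0$ to $Q_\alpha$ is $1+O(\alpha)$, so their divergence is $O(\alpha^2)$. Hence
$$\alpha_n^*\ge cn^{-1/2}.\tag{9}$$
This settles the case $\bar\eta=0$. Assume from now on that $\eta>0$.

**Step 2: an alternative that is exactly null.** Put $s=\alpha/\eta$, which will be at most a small constant. In the variable $x=\eta a$, the at-risk probability and dropout density under $Q_\alpha$ are
$$S_b(t,x)=\exp\{-be^{sx}H_0(t)-te^x\},\qquad g_b=e^xS_b .$$
For $t\in[1,2]$, define
$$q(t)=\frac{\sum_kw_ke^{sx_k}S_1(t,x_k)}{\sum_kw_ke^{x_k}S_1(t,x_k)},\qquad v(t)=t+sH_0(t)q(t),\qquad\ell(t)=\exp\int_1^t\frac{dy}{v(y)} ,$$
where $S_1$ means $S_b$ at $b=1$. The function $\ell$ is the same in both covariate strata, as Assumption 1 requires. We have $\ell/\ell'=v$, and direct differentiation gives
$$-vg_b=\partial_xS_b+sF_b,\qquad F_b(t,x)=H_0(t)\{be^{sx}-q(t)e^x\}S_b(t,x).\tag{10}$$

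In the rest of the proof, an $O(\cdot)$ bound on a function of $t$ also applies to its first $t$-derivative. Bounds are uniform over $t\in[1,2]$, $x\in[0,1/2]$ and $b\in\{1,1+\kappa\}$, with constants depending only on the doses.

We have $q=1+O(\eta)$ and $\ell=t+O(s)$. Thus $\ell$ satisfies the conditions of Lemma 1 for small $s$. The $x$-derivatives of $S_b-\Phi$ of orders $0$ to $2K-1$ are $O(s)$, and those of $F_b$ are $O(1)$. Furthermore,
$$F_b(t,x_k)=O(\eta+\kappa),\qquad\sum_kw_kF_b(t,x_k)=O(\kappa).\tag{11}$$
The second bound holds because the sum is smooth in $b$ and, by the choice of $q$, vanishes at $b=1$.

Apply Lemma 1 to the targets $S_b(t,x_k)$ and $g_b(t,x_k)$. By (10), the data $d$ are the sum of the Hermite data of $S_b-\Phi$ and the data $s\,(0,F_b(t,x_k))_k$. Both parts vanish at $t=1$, and the first has norm $O(s)$.

For the second part, rescale $x=\eta a$. Its divided difference of order $j$ is $s\eta^{1-j}$ times a linear combination of the $F_b(t,x_k)$, with coefficients depending only on the doses.

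- For $j\le2K-2$, the first bound in (11) gives $O\{s\eta^{3-2K}(\eta+\kappa)\}$.
- For $j=2K-1$, identity (7) shows that the combination is $\Omega\sum_kw_kF_b(t,x_k)$. The second bound in (11) gives $O(s\kappa\eta^{2-2K})$.

Since $s=\alpha/\eta$ and $K\ge2$, we obtain
$$\|d\|=O\{\alpha(\eta^{3-2K}+\kappa\eta^{1-2K})\}.$$
Take $\alpha=c\min(\eta^{2K-3},\eta^{2K-1}/\kappa)$. Then $s\le c$, and Lemma 1 applies in both strata.

The at-risk probabilities and dropout densities determine the observed law. Hence $Q_\alpha$ coincides with a null law whose dropout coefficient is $2\eta=\bar\eta$. This proves
$$\alpha_n^*\ge c\min\left(\eta^{2K-3},\ \eta^{2K-1}/\kappa\right).\tag{12}$$

**Step 3: the cost of weak separation.** Keep the definitions of Step 2, now for any $\alpha\le c\eta$. Let $P_b(t,\cdot)$ be the polynomial of degree at most $K-1$ that interpolates $F_b(t,\cdot)$ at $x_1,\dots,x_K$. By Newton's formula its coefficients are $O(1)$. Define
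$$\tilde S_b(t,x)=S_b(t,x)+s\int_0^xP_b(t,y)\,dy .$$

By (10), $\partial_x\tilde S_b=-vg_b$ at every $x_k$. For the targets $\tilde S_b(t,x_k)$ and $g_b(t,x_k)$, the data in Lemma 1 are therefore just the Hermite data of $\tilde S_b-\Phi$. They vanish at $t=1$ and have norm $O(s)$. The lemma thus gives a law $\tilde Q\in\mathcal P_0$.

The laws $\tilde Q$ and $Q_\alpha$ agree before time $1$ and have the same dropout densities throughout. Their at-risk probabilities differ by
$$\Delta_k(t)=s\int_0^{x_k}P_b(t,y)\,dy .$$
On $[0,\eta]$ we have $P_b=F_b(t,0)+O(\eta)=O(\eta+\kappa)$, so $\Delta_k=O\{\alpha(\eta+\kappa)\}$. When $K=2$, the polynomial $P_b$ is linear, and (11) gives the sharper result
$$\Delta_1=0,\qquad\Delta_2=s\eta\sum_kw_kF_b(t,x_k)=O(\alpha\kappa).$$

Write $\kappa_*=\kappa$ if $K=2$, and $\kappa_*=\eta+\kappa$ otherwise. The event densities on $[1,2]$ differ by $-\partial_t\Delta_k$, and the masses at $\tau$ differ by $\Delta_k(2)$. Under $Q_\alpha$, these densities and masses are at least $e^{-6}$. Thus $\chi^2(\tilde Q\,\|\,Q_\alpha)=O(\alpha^2\kappa_*^2)$, and
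$$\alpha_n^*\ge c\min\left(\eta,\ n^{-1/2}/\kappa_*\right).\tag{13}$$

**Conclusion.** We have
$$R_n\le n^{-1/2}+\min(\bar\eta,\ \bar\eta^{2K-1}/\rho)+\min(\bar\eta,\ n^{-1/2}/\rho).$$
For $K=2$, the bounds (9), (12) and (13) match these three terms up to constants. For $K\ge3$ and $\rho\ge\bar\eta$, we have $\kappa\ge\eta$. The minimum in (12) is then $\eta^{2K-1}/\kappa$, and $\kappa_*\le2\kappa$, so the three terms are again matched. ∎
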